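# A Short Proof of the Lower Bound for Multiple-Instance Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diochnos, Sloan and Turán showed that $d$-dimensional halfspaces have VC-dimension $\Omega(d\log r)$ on bags of size $r$, even if the instances must come from a prescribed, sufficiently large point set in general position. Their proof goes through the face structure of cyclic polytopes. We give a proof without polytopes: after one application of Ramsey's theorem, the halfspace for each labeling is written down as a determinant. The resulting bound, $\lfloor d/2\rfloor(\lfloor\log r\rfloor+2)$, is slightly stronger than theirs.

## 1 Introduction

In multiple-instance learning, which goes back to Dietterich *et al.* [2], labels are attached to collections of instances, called bags. The label of a bag records only whether some instance in it belongs to the target concept. The number of examples needed for learning under an arbitrary distribution of bags is governed by the VC-dimension of bags.

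Sabato and Tishby [9] proved that passing from instances to bags of size $r$ multiplies the VC-dimension by $O(\log r)$. For halfspaces in $\mathbf R^d$, matching $\Omega(d\log r)$ lower bounds were found independently by Sabato and Tishby [10] and by Diochnos, Sloan and Turán [3]. The main theorem of [3], in its strong form (Theorem 4 there), states that the bound $\lfloor d/2\rfloor(\log r+1)$ holds over *every* sufficiently large point set in general position. When the points may be chosen freely, there are short constructions using disjoint groups of coordinates; see [10] and the recent work of Kontorovich and Larsen [7, Lemma 3.1]. These do not apply to a prescribed point set, for which the proof in [3] is the only one we know.

That proof encodes a labeling of the bags by $\lfloor d/2\rfloor$ points, which must then be cut off by a halfspace. The halfspace is obtained in five steps.

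1. Any $\lfloor d/2\rfloor$ vertices of a cyclic polytope form a face.
2. The facets of a cyclic polytope are given by Gale's evenness condition [5].
3. By Ramsey's theorem, the given set contains a long sequence whose simplices are all oriented alike.
4. The facets of the convex hull of that sequence are also given by the evenness condition.
5. Facets determine the face lattice, so step 1 transfers to the sequence.

In this note a labeling is encoded by $\lfloor d/2\rfloor$ *pairs of consecutive points* instead. These, with one spare point if $d$ is odd, already determine the required hyperplane. We keep step 3. Steps 1, 2 and 5 disappear, and all that remains of step 4 is that a determinant is unchanged when a column moves past two others. The second point of each pair also carries one more bit of the labeling, which gives the bound $\lfloor d/2\rfloor(\lfloor\log r\rfloor+2)$. This covers the statement of [3] for all $r$; the construction there gives $\lfloor d/2\rfloor(\lfloor\log r\rfloor+1)$, which equals the stated bound when $r$ is a power of two.

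Several ingredients are borrowed. The coloring by orientation is folklore [1, 8]. The parity observation is the easiest case of Gale's condition, and a determinant with paired columns is a textbook way to prove step 1 on the moment curve (see Ziegler [11, Chapter 0]). Dividing the points into blocks and indexing them by subsets is taken from [3], and runs of consecutive points on a circle are used to realize labelings in [10]. Our contribution is the encoding by pairs and the direct proof it allows. The last section contains some remarks that the proof does not depend on.

## 2 Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. A *halfspace* is a set $\{x\in\mathbf R^d: f(x)\le 0\}$, where $f$ is a nonconstant affine function. An *$r$-bag over* $A\subseteq\mathbf R^d$ is a multiset of $r$ points of $A$. A halfspace labels a bag positive if it meets the bag, and negative if it does not. Repeating a point does not affect the label, so every nonempty set of at most $r$ points can serve as an $r$-bag. A family of bags is *shattered* if halfspaces produce all of its labelings. The *VC-dimension of $r$-bags over $A$* is the largest size of a shattered family.

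For $x_0,\dots,x_d\in\mathbf R^d$ put

$$D(x_0,\dots,x_d)=\det\begin{pmatrix}1&\cdots&1\\ x_0&\cdots&x_d\end{pmatrix}.$$

A finite set is in *general position* if $D\ne0$ for any $d+1$ distinct points of it.

The only result quoted in the proof is Ramsey's theorem [6]: for all $u$ and $n$ there is a number $R(u,n)$ such that, whenever the $u$-subsets of a set of at least $R(u,n)$ elements are colored with two colors, some $n$ elements have all their $u$-subsets of one color.

## 3 The VC-dimension of $r$-bags over point sets in general position

We first describe the encoding and then prove the lower bound.

### 3.1 Subsets as unions of neighbors

**Lemma 1.** *For every $m\ge2$ there is a sequence of $2^m+1$ subsets of $[m]$ such that every subset of $[m]$ is the union of two consecutive terms, and every $j\in[m]$ lies in exactly $2^{m-2}$ terms.*

*Proof.* List the subsets of $[m-1]$ as $T_1,\dots,T_N$, where $N=2^{m-1}$, and take

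$$\emptyset,\ T_1,\ \{m\},\ T_2,\ \emptyset,\ T_3,\ \{m\},\ T_4,\ \dots,\ \{m\},\ T_N,\ \emptyset .$$

Each $T_h$ has the two neighbors $\emptyset$ and $\{m\}$, which give the unions $T_h$ and $T_h\cup\{m\}$. Each element of $[m]$ occurs $N/2$ times. □

### 3.2 The lower bound

**Theorem 2.** *For all $d\ge2$ and $r\ge1$ there is a number $g(d,r)$ such that, if $A\subseteq\mathbf R^d$ is in general position and $|A|\ge g(d,r)$, then the VC-dimension of $r$-bags over $A$ is at least*

$$\lfloor d/2\rfloor(\lfloor\log r\rfloor+2)\;>\;\lfloor d/2\rfloor(\log r+1).$$

*Proof.* Let

$$k=\lfloor d/2\rfloor,\qquad m=\lfloor\log r\rfloor+2,\qquad n=k(2^m+1)+1,\qquad g(d,r)=R(d+1,n).$$

Order $A$ arbitrarily, and color each increasing $(d+1)$-tuple by the sign of $D$. Ramsey's theorem gives points $a_1<\dots<a_n$ and a sign $\varepsilon$ such that $\varepsilon D>0$ on all their increasing $(d+1)$-tuples.

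Cut $a_1,\dots,a_{n-1}$ into $k$ blocks of $2^m+1$ consecutive points. Tag the points of each block, in order, with the sets of Lemma 1. For $i\in[k]$ and $j\in[m]$, let $B_{ij}$ consist of the points of block $i$ whose tag contains $j$. Then $|B_{ij}|=2^{m-2}\le r$. We show that these $km$ bags are shattered.

Given a labeling, let $S_i$ be the set of those $j$ for which $B_{ij}$ is to be positive. In block $i$ choose consecutive points $p_i<q_i$ whose tags have union $S_i$, and put

$$f(x)=\varepsilon D(x,p_1,q_1,\dots,p_k,q_k),$$

with $a_n$ appended as a last argument if $d$ is odd. The function $f$ is affine and vanishes at the chosen points. If $x$ is any other point of the blocks, then moving $x$ past whole pairs $p_i,q_i$ puts the arguments in increasing order. This permutation is even, so $f(x)>0$.

Thus $\{f\le0\}$ is a halfspace that meets block $i$ exactly in $\{p_i,q_i\}$. It therefore meets $B_{ij}$ if and only if $j\in S_i$. □

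For $d=1$ the bounds of [3] are zero. Hence Theorem 2 implies both Theorem 4 of [3] and its version for unrestricted instances, Theorem 2 of [3].

## 4 Further remarks and open problems

**A Ramsey-type step is unavoidable.** Already for $d=2$, the lower bound implies the theorem of Erdős and Szekeres [4] that large planar sets in general position contain many points in convex position. Indeed, suppose that $s$ bags are shattered and that the convex hull of each has at most $c$ vertices. Replacing each bag by these vertices changes no label. For a class of VC-dimension $\delta$, the VC-dimension of $c$-bags is at most $\max\{16,\,2\delta\log(2ec)\}$ [10, Theorem 6]. Halfplanes have $\delta=3$, so $c$ tends to infinity with $s$.

**The original encoding.** Let $k=\lfloor d/2\rfloor$ and $\ell=\lfloor\log r\rfloor+1$. The encoding of [3] uses $k2^\ell\le dr$ points $u_{i,T}$, for $i\in[k]$ and $T\subseteq[\ell]$, and the $k\ell$ bags $B_{ij}=\{u_{i,T}:j\in T\}$. These bags are shattered as soon as every set $\{u_{1,S_1},\dots,u_{k,S_k}\}$ can be cut off from the other points.

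If the points may be chosen freely, this is immediate. Give each block its own two coordinates, as in [7], and let its points be distinct unit vectors in that plane. Then the halfspace $(u_{1,S_1}+\dots+u_{k,S_k})\cdot x\ge1$ works.

For a prescribed set, it suffices to have the following known consequence of steps 1–5. It too can be proved without polytopes, and even without orientations, by a majority argument and Helly's theorem [8]: a finite family of at least $d+1$ convex sets in $\mathbf R^d$ has a common point if every $d+1$ of them do. We have not seen this argument elsewhere. In the plane its two colors are the cups and caps of [4], and Helly's theorem enters as in the usual proof of Kirchberger's separation theorem.

**Proposition 3.** *Let $n\ge d+1$. Every set $A$ of $R(d+1,n)$ points in general position in $\mathbf R^d$ has an $n$-subset $X$ such that every $I\subseteq X$ with $|I|\le k$ is the intersection of $X$ with a halfspace.*

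*Proof.* Fix a vector $v$ parallel to no hyperplane spanned by points of $A$. For each $(d+1)$-subset $Y$ of $A$ there is a unique representation $v=\sum_{a\in Y}\lambda_a a$ with $\sum_{a\in Y}\lambda_a=0$, and no $\lambda_a$ is zero. As $d+1>2k$, some sign is shared by more than $k$ coefficients; color $Y$ with such a sign. Let $X$ be a monochromatic $n$-set. Replacing $v$ by $-v$ if necessary, assume that its color is plus.

The functions $f(x)=w\cdot x-t$ with $w\cdot v=1$ form a $d$-dimensional affine space. In it consider the convex conditions $f(a)<0$ for $a\in I$ and $f(a)>0$ for $a\in X\setminus I$. On a $(d+1)$-subset $Y$ of $X$, the values of $f$ are arbitrary subject to $\sum_{a\in Y}\lambda_af(a)=1$. Some $b\in Y\setminus I$ has $\lambda_b>0$. Giving the other points of $Y$ values of the required signs close enough to zero then forces $f(b)>0$. So every $d+1$ of the conditions can be met, and by Helly's theorem all of them can. □

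With $n=dr$ and $r\ge2$, this recovers the bound $k\ell$ at the threshold $R(d+1,dr)$ used in [3]. The proof of Theorem 2 needs a longer monochromatic sequence, of at most $k(4r+1)+1$ points, and shatters $k$ more bags.

**The size of the point set.** Both arguments bound $g(d,r)$ by a hypergraph Ramsey number, which is a tower of exponentials whose height grows with $d$. We do not know whether a tower of fixed height is enough.
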